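\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\ba}{\bar{a}}
\newcommand{\bb}{\bar{b}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hSigma}{\widehat{\Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Error Bounds\\for Joint Dimensionality Reduction}
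\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Joint dimensionality reduction estimates linear embeddings of two feature vectors from the singular vectors of a response-weighted cross moment matrix. For Gaussian features of dimensions $n_1$ and $n_2$, Li, Wen, Cheng, and Bresler proved that $O(n_1n_2)$ samples suffice, and that $O((n_1+n_2)\log^7(n_1+n_2))$ suffice if the responses are light-tailed. In this paper, we derive both of their error bounds from one inequality, which has a short and self-contained proof. The spectral norm of the noise is controlled by applying the noise matrix to one Gaussian vector and computing one moment. No concentration inequality, covering argument, Gaussian comparison theorem, or truncation is needed. The same inequality lowers the sample complexity for light-tailed responses to $O((n_1+n_2)\log(n_1+n_2))$.
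\end{abstract}

\section{Introduction}

Supervised dimensionality reduction looks for a few linear combinations of the features that retain what the features say about a response. Classical methods, such as sliced inverse regression \cite{Li1991} and principal Hessian directions \cite{Li1992}, obtain these combinations as eigenvectors of an empirical moment matrix.

For data with two feature vectors $a\in\bbR^{n_1}$ and $b\in\bbR^{n_2}$, Li, Wen, Cheng, and Bresler \cite{LWCB}, following Li and Bresler \cite{LB}, studied joint dimensionality reduction (JDR). From $m$ samples, JDR estimates one embedding for each vector by the leading left and right singular vectors of $\frac1m\sum_i y_ia_ib_i^T$. The main result of \cite{LWCB}, their Theorems 1 and 2, bounds the expected subspace error by
\begin{align}
O\left(\sqrt{\frac{n_1n_2}{m}}\right)
\qquad\text{and}\qquad
O\left(\sqrt{\frac{(n_1+n_2)\log^2m\,\log^4(n_1+n_2)}{m}}\right), \label{eq:old}
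\end{align}
for responses with finite second moments and for light-tailed responses, respectively. The second bound is the substantial one, and the only proof of it that we know in the literature is that of \cite{LB,LWCB}. It passes to a polar seminorm using a cone projection bound of Plan et al.\ \cite{PVY}, and splits the error into four terms. For the hardest term, it enlarges the Gaussian covariances by a convexity argument, truncates the responses, computes all matrix moments of a symmetric dilation, applies the subexponential matrix Bernstein inequality \cite{Tropp}, and integrates the resulting tail bound.

That term can also be handled by quoting other general theorems. Two applications of Chevet's inequality \cite{Chevet,Gordon} give our Lemma \ref{lem:product} with better constants, but this inequality rests on a comparison theorem for Gaussian processes. Chen and Sanz-Alonso \cite{CS} proved a bound of the same two-term shape as ours for cross-covariances of sub-Gaussian vectors, using generic chaining. Their hypothesis can fail here, since $y_ia_i$ need not be sub-Gaussian.

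In this paper, we give a direct proof that uses none of these tools. Our contributions are the following:
\begin{enumerate}
\item We prove one error bound with explicit constants (Theorem \ref{thm:main}) that implies both bounds in \eqref{eq:old} under their original hypotheses. The whole proof is in Section \ref{sec:proof_main}. It relies on Gaussian integration by parts, Jensen's inequality, and the min-max formula for singular values.
\item For light-tailed responses, the bound has no logarithm in its leading term, and the sample complexity has one logarithmic factor instead of seven.
\item As a complement, we recover the feature selection guarantee of \cite{LWCB} from the same lemmas.
\end{enumerate}

The ingredients have precedents. The splitting of each feature vector into a relevant and an irrelevant part is taken from \cite{PVY,LWCB}. Testing a matrix on a random vector to estimate its norm goes back at least to Dixon \cite{Dixon}, and Barvinok \cite{Barvinok} bounded maxima on spheres by high moments. The fact that a product of Gaussian matrices stretches a vector by independent factors is classical \cite{CN}, and Hanin and Paouris \cite{HP} combined it with small ball estimates for a random direction to study singular values. Lemma \ref{lem:subspace} is a variant of Wedin's theorem \cite{Wedin}, close to the bounds in \cite{CZ} and \cite[Theorem 5]{LHZ}. Our contribution is to combine these ideas into an elementary and sharper analysis of JDR.

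\section{Embedding Model and Assumptions}\label{sec:model}

We work throughout in the setting of \cite[Theorem 1]{LWCB}. The samples $\{(a_i,b_i,y_i)\}_{i=1}^m$ are i.i.d.\ copies of $(a,b,y)$, where $a\sim N(0,I_{n_1})$ and $b\sim N(0,I_{n_2})$ are independent. The unknown embeddings $U\in\bbR^{n_1\times r}$ and $V\in\bbR^{n_2\times r}$ have orthonormal columns, $1\le r<\min\{n_1,n_2\}$, and
\begin{align}
(a,b)\rightarrow(\ba,\bb)\rightarrow y,\qquad\text{where }\ba\coloneqq U^Ta,\quad\bb\coloneqq V^Tb, \label{eq:markov}
\end{align}
is a Markov chain. With the link function $f(\ba,\bb)\coloneqq\bbE[y|a,b]$, define
\[
Q\coloneqq\bbE\left[y\,\ba\bb^T\right]=\bbE\left[f(\ba,\bb)\,\ba\bb^T\right],\qquad
\tau^2\coloneqq\bbE\left[y^2(1+\norm{\ba}_2^2)(1+\norm{\bb}_2^2)\right].
\]
We assume that $y$, $ya$, $yb$, and $yab^T$ have finite second moments, so that $\tau<\infty$, and that the smallest singular value $\sigma_r$ of $Q$ is positive. Both $\tau$ and $\sigma_r$ are determined by the law of $(\ba,\bb,y)$, which does not involve $n_1$, $n_2$, or $m$. As in \cite{LWCB}, the notation $O(\cdot)$ treats $r$, $\sigma_r$, and the low-dimensional second moments that add up to $\tau^2$ as constants.

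We write $\norm{\cdot}$ and $\norm{\cdot}_\rmF$ for the spectral and Frobenius norms. A standard Gaussian vector or matrix has i.i.d.\ $N(0,1)$ entries.

\section{Error Bounds for Joint Dimensionality Reduction}

The estimator analyzed in \cite{LWCB} is JDR without data normalization. It computes
\[
\hX_0\coloneqq\frac1m\sum_{i=1}^m y_ia_ib_i^T,\qquad \hU\hSigma\hV^T\coloneqq\mathrm{SVD}_r(\hX_0),
\]
where $\mathrm{SVD}_r$ keeps the $r$ largest singular values and their singular vectors. Its error is measured by
\[
\err\coloneqq\max\left\{\bbE\big[d(U,\hU)\big],~\bbE\big[d(V,\hV)\big]\right\},\qquad
d(U,\hU)\coloneqq\norm{\hU-UU^T\hU}_\rmF\le\sqrt r.
\]

\textbf{Error Analysis.} Apart from $\tau$, the tail of the response enters our bound only through the expected size of the largest observation.

\begin{theorem}\label{thm:main}
Under the assumptions in Section \ref{sec:model}, $\bbE[\hX_0]=UQV^T$, and for every $m\ge1$,
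\[
\err\le\frac{7\sqrt r}{\sigma_r}\left(\tau\sqrt{\frac{n_1+n_2}{m}}+\frac{\sqrt{n_1n_2}}{m}\,\bbE\Big[\max_{i\le m}|y_i|\Big]\right).
\]
\end{theorem}

The two bounds in \eqref{eq:old} come from two ways of estimating this maximum. With no further assumption, we obtain \cite[Theorem 1]{LWCB}.

\begin{corollary}\label{cor:second}
Under the assumptions in Section \ref{sec:model}, $\displaystyle\err\le\frac{14\tau\sqrt r}{\sigma_r}\sqrt{\frac{n_1n_2}{m}}$.
\end{corollary}

\begin{definition}[Light Tails \cite{LWCB}]
The response is light-tailed with constants $c,C>0$ if $\bbP[|y|\ge t]\le Ce^{-ct}$ for every $t\ge0$.
\end{definition}

\begin{corollary}\label{cor:light}
If, in addition, the response is light-tailed with constants $c,C$, then for every $m\ge1$,
\begin{align}
\err\le\frac{7\sqrt r}{\sigma_r}\left(\tau\sqrt{\frac{n_1+n_2}{m}}+\frac{\sqrt{n_1n_2}}{m}\cdot\frac{1+\log(Cm)}{c}\right). \label{eq:light}
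\end{align}
In particular, if $m>n_1+n_2$ and $c>\frac{1}{8\log(n_1+n_2)}$, then, with an implied constant that may depend on $C$ but not on $c$,
\begin{align}
\err=O\left(\sqrt{\frac{(n_1+n_2)\log^2m\,\log^2(n_1+n_2)}{m}}\right). \label{eq:uniform}
\end{align}
\end{corollary}

The hypotheses of \eqref{eq:uniform} are those of \cite[Theorem 2]{LWCB}, and its conclusion implies the second bound in \eqref{eq:old}.

\textbf{Sample Complexity.} Let $n=n_1+n_2$, and fix $c$ and $C$. By \eqref{eq:light}, any prescribed accuracy is reached with $m=O(n\log n)$ samples, compared with $O(n\log^7n)$ in \cite{LWCB}. For $m\ge n\log^2n$, the error is $O(\sqrt{n/m})$, which is the scaling observed in the synthetic experiments of \cite{LWCB}.

\section{Feature Selection}

Suppose now that $U$ and $V$ have at most $s_1$ and $s_2$ nonzero rows. For this case, Li et al.\ \cite{LWCB} prune $\hX_0$ before computing its singular vectors. They keep the $s_1$ entries of largest magnitude in each column to get $\hX_1$, then the $s_2$ columns of largest $\ell_2$ norm to get $\hX_2$, then the $s_1$ rows of largest $\ell_2$ norm to get $\hX_3$. The guarantee below is \cite[Theorem 3]{LWCB}. It plays no part in the results above, and our proof of it is a condensed form of their entrywise argument.

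\begin{theorem}\label{thm:sparse}
Under the assumptions in Section \ref{sec:model} and the sparsity assumption, the estimates $\hU\hSigma\hV^T=\mathrm{SVD}_r(\hX_3)$ satisfy
\[
\err=O\left(\sqrt{\frac{s_1s_2\log n_1\log n_2}{m}}\right).
\]
\end{theorem}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

Complete $U$ and $V$ to orthogonal matrices $[U,\tU]$ and $[V,\tV]$, and let $X\coloneqq UQV^T$.

\begin{lemma}\label{lem:moment}
Let $D$ be a fixed diagonal matrix and $g$ a standard Gaussian vector. For every integer $k\ge1$,
\[
\bbE\norm{Dg}_2^{2k}\le\left(\norm{D}_\rmF^2+2k\norm{D}^2\right)^k.
\]
\end{lemma}

\begin{proof}
Let $S\coloneqq\norm{Dg}_2^2=\sum_id_i^2g_i^2$, so that $\bbE[S]=\norm{D}_\rmF^2$. For $j\ge1$, the integration by parts formula $\bbE[g_i\varphi(g)]=\bbE[\partial_i\varphi(g)]$ with $\varphi=g_iS^j$ gives
\[
\bbE[S^{j+1}]=\sum_id_i^2\,\bbE\left[S^j+2jd_i^2g_i^2S^{j-1}\right]\le\left(\norm{D}_\rmF^2+2j\norm{D}^2\right)\bbE[S^j].
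\]
Apply this for $j=1,\dots,k-1$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $G\in\bbR^{p\times m}$ and $H\in\bbR^{m\times q}$ be independent standard Gaussian matrices, and let $D$ be a fixed diagonal matrix. Then
\[
\bbE\norm{GDH}\le5\sqrt{p+q}\,\norm{D}_\rmF+7\sqrt{pq}\,\norm{D}.
\]
\end{lemma}

\begin{proof}
Let $M\coloneqq GDH$ and $k\coloneqq\min\{p,q\}$, and let $x\sim N(0,I_q)$ be independent of $(G,H)$. If $v$ is a leading right singular vector of $M$, then $\norm{Mx}_2\ge\norm{M}\,|v^Tx|$. Given $M$, the variable $v^Tx$ is $N(0,1)$, and its $2k$-th moment is $(2k-1)!!\ge k!\ge(k/e)^k$. Hence
\[
(k/e)^k\,\bbE\norm{M}^{2k}\le\bbE\norm{GDHx}_2^{2k}.
\]
A standard Gaussian matrix maps a fixed vector $w$ to $\norm{w}_2$ times a standard Gaussian vector. Using this for $G$ and then for $H$, with $g\sim N(0,I_p)$ and $h\sim N(0,I_m)$, we get
\[
\bbE\norm{GDHx}_2^{2k}=\bbE\norm{g}_2^{2k}\cdot\bbE\norm{Dh}_2^{2k}\cdot\bbE\norm{x}_2^{2k}
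\le(3p)^k\left(\norm{D}_\rmF^2+2k\norm{D}^2\right)^k(3q)^k,
\]
where Lemma \ref{lem:moment} is applied to each factor. By Jensen's inequality,
\[
(\bbE\norm{M})^2\le\left(\bbE\norm{M}^{2k}\right)^{1/k}\le9e\max\{p,q\}\norm{D}_\rmF^2+18e\,pq\norm{D}^2.
\]
The lemma follows, since $9e<25$ and $18e<49$.
\end{proof}

\begin{lemma}\label{lem:subspace}
For any $Z\in\bbR^{n_1\times n_2}$, if $\hU\hSigma\hV^T=\mathrm{SVD}_r(X+Z)$, then
\[
\sigma_r\,d(U,\hU)\le\sqrt r\left(2\norm{ZV}+\norm{\tU^TZ\tV}\right).
\]
\end{lemma}

\begin{proof}
Let $\hat\sigma_r$ be the $r$-th singular value of $X+Z$, and let $d\coloneqq d(U,\hU)=\norm{\tU^T\hU}_\rmF$. Since $\hU\hSigma=(X+Z)\hV$ and $\tU^TX=0$,
\[
\hat\sigma_rd\le\norm{\tU^T\hU\hSigma}_\rmF=\norm{\tU^TZ\hV}_\rmF\le\sqrt r\,\norm{\tU^TZ}\le\sqrt r\left(\norm{ZV}+\norm{\tU^TZ\tV}\right).
\]
Every unit vector $v$ in the range of $V$ satisfies $\norm{(X+Z)v}_2\ge\sigma_r-\norm{ZV}$. The min-max formula therefore gives $\sigma_r-\hat\sigma_r\le\norm{ZV}$, and so $(\sigma_r-\hat\sigma_r)d\le\sqrt r\,\norm{ZV}$. Add this to the display.
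\end{proof}

\textbf{We now prove Theorem \ref{thm:main}.} Let $\ta\coloneqq\tU^Ta$ and $\tb\coloneqq\tV^Tb$. The vectors $\ba,\ta,\bb,\tb$ are independent and standard Gaussian. By \eqref{eq:markov}, the law of $y$ given all four depends only on $(\ba,\bb)$, so $\ta$, $\tb$, and $(\ba,\bb,y)$ are mutually independent. Thus $\bbE[ab^T|\ba,\bb,y]=U\ba\bb^TV^T$, which yields $\bbE[\hX_0]=\bbE[yab^T]=X$.

We apply Lemma \ref{lem:subspace} to $Z\coloneqq\hX_0-X$. The matrix $ZV$ is the centered average of the i.i.d.\ matrices $y_ia_i\bb_i^T$, so
\begin{align}
(\bbE\norm{ZV})^2\le\bbE\norm{ZV}_\rmF^2\le\frac1m\bbE\norm{ya\bb^T}_\rmF^2
=\frac1m\bbE\left[y^2(\norm{\ba}_2^2+n_1-r)\norm{\bb}_2^2\right]\le\frac{n_1\tau^2}{m}. \label{eq:T1}
\end{align}
The other term is $\tU^TZ\tV=\frac1mGDH$, where $G\coloneqq[\ta_1,\dots,\ta_m]$, $D\coloneqq\diag(y_1,\dots,y_m)$, and $H\coloneqq[\tb_1,\dots,\tb_m]^T$ are independent. Lemma \ref{lem:product}, applied conditionally on $D$, together with $\bbE\norm{D}_\rmF\le\tau\sqrt m$, gives
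\begin{align}
\bbE\norm{\tU^TZ\tV}\le5\tau\sqrt{\frac{n_1+n_2}{m}}+\frac{7\sqrt{n_1n_2}}{m}\,\bbE\Big[\max_i|y_i|\Big]. \label{eq:T2}
\end{align}
Substituting \eqref{eq:T1} and \eqref{eq:T2} into Lemma \ref{lem:subspace} proves the bound for $\bbE[d(U,\hU)]$. Exchanging $a$ and $b$ proves it for $\bbE[d(V,\hV)]$. \qed

\subsection{Proofs of Corollaries \ref{cor:second} and \ref{cor:light}}

Corollary \ref{cor:second} follows from $\bbE[\max_i|y_i|]\le\bbE\norm{D}_\rmF\le\tau\sqrt m$ and from $n_1+n_2\le n_1n_2$, which holds because $n_1,n_2\ge2$.

For a light-tailed response, taking $t=0$ shows that $C\ge1$, and the union bound gives
\[
\bbE\Big[\max_i|y_i|\Big]\le\int_0^\infty\min\{1,Cme^{-ct}\}\,\rmd t=\frac{1+\log(Cm)}{c}.
\]
This proves \eqref{eq:light}. Under the hypotheses of \eqref{eq:uniform}, we have $\sqrt{n_1n_2}/m\le\sqrt{(n_1+n_2)/m}$ and $1/c<8\log(n_1+n_2)$, so \eqref{eq:light} implies \eqref{eq:uniform}. \qed

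\subsection{Proof of Theorem \ref{thm:sparse}}

We keep the notation $Z=\hX_0-X$. Let $\norm{\cdot}_\infty$ denote the largest magnitude of an entry, and let $\lesssim$ hide absolute constants.

Among matrices with at most $s_2$ nonzero columns and at most $s_1$ nonzero entries per column, $\hX_2$ is closest to $\hX_0$ in Frobenius norm, because it retains the largest possible sum of squares. Since $X$ is such a matrix, $\Delta\coloneqq\hX_2-X$ satisfies $\norm{\Delta-Z}_\rmF\le\norm{Z}_\rmF$. As $\Delta$ has at most $2s_1s_2$ nonzero entries,
\[
\norm{\Delta}_\rmF^2\le2\langle\Delta,Z\rangle\le2\sqrt{2s_1s_2}\,\norm{\Delta}_\rmF\norm{Z}_\infty.
\]
Likewise, $\hX_3$ is at least as close to $\hX_2$ as $X$ is, so $\norm{\hX_3-X}_\rmF\le2\norm{\Delta}_\rmF$. By Lemma \ref{lem:subspace}, applied to the perturbation $\hX_3-X$ and to its transpose, both subspace errors are $\lesssim\sqrt{rs_1s_2}\,\norm{Z}_\infty/\sigma_r$. It remains to show that
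\begin{align}
\bbE\norm{Z}_\infty^2\lesssim\frac{\tau^2\log n_1\log n_2}{m}. \label{eq:entry}
\end{align}
By symmetry we may assume $n_2\le n_1$, so that $\log(n_1n_2)\le2\log n_1$.

Suppose $z_1,\dots,z_N$ ($N\ge2$) are possibly dependent scalars or vectors, and $z_j$ is distributed as $D_jg$, with $g$ standard Gaussian, $D_j$ diagonal, and $\norm{D_j}_\rmF\le\rho$. Lemma \ref{lem:moment} with $k=\lceil\log N\rceil$ gives
\begin{align}
\bbE\Big[\max_j\norm{z_j}_2^2\Big]\le\Big(\sum_j\bbE\norm{z_j}_2^{2k}\Big)^{1/k}\le N^{1/k}(1+2k)\rho^2\lesssim\rho^2\log N. \label{eq:max}
\end{align}
Write
\[
Z=\tU\tU^T\hX_0+UU^T\hX_0\tV\tV^T+UU^TZVV^T\eqqcolon Z_1+Z_2+Z_3.
\]
As in \eqref{eq:T1}, $\bbE\norm{Z_3}_\infty^2\le\bbE\norm{U^TZV}_\rmF^2\le\tau^2/m$. Given $\{\ba_i,y_i\}_{i=1}^m$, each entry of $Z_2$ is a centered Gaussian with variance at most $m^{-2}\sum_iy_i^2\norm{\ba_i}_2^2$. Hence $\bbE\norm{Z_2}_\infty^2\lesssim\tau^2(\log n_1)/m$ by \eqref{eq:max}. Given $\{b_i,y_i\}_{i=1}^m$, each entry of $Z_1$ is a centered Gaussian with variance at most $W/m^2$, where, with superscripts denoting coordinates,
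\[
W\coloneqq\max_{l\le n_2}\sum_i\big(y_ib_i^{(l)}\big)^2\le2\sum_iy_i^2\norm{\bb_i}_2^2+2\max_{l\le n_2}\sum_i\big(y_i(\tV\tb_i)^{(l)}\big)^2.
\]
Conditionally on the responses, \eqref{eq:max} applies to the last maximum with $\rho^2=\sum_iy_i^2$, so $\bbE[W]\lesssim m\tau^2\log n_2$. One more application of \eqref{eq:max} gives $\bbE\norm{Z_1}_\infty^2\lesssim(\log n_1)\,\bbE[W]/m^2$, and \eqref{eq:entry} follows. \qed

\end{document}
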